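# How Much of the Belief Space Must a POMDP Planner Cover?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hsu, Lee and Rong showed that the optimal value of a discounted partially observable Markov decision process (POMDP) can be approximated in time quadratic in the covering number of its reachable belief space. We strengthen this theorem in three ways, at the same covering radius. The cover needs to be accurate only *on average*, it needs to serve only *near-optimal* randomized policies, and the running time is *nearly linear* in its size. Our algorithm is randomized, is not given the cover, and always returns correct bounds on the value. Under standard complexity assumptions, neither the exponent, the radius nor the near-optimality tolerance admits a polynomial improvement for general POMDPs. We also show that a cover for one optimal policy suffices when the beliefs reachable under each fixed random scenario have a small cover. The new complexity measure can be exponentially smaller than the covering number. We bound it for POMDPs with costly mistakes, intermittent sensors and forgetful filters.

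## 1 Introduction

POMDP planning is intractable in the worst case [15], yet point-based algorithms solve many large instances. Hsu, Lee and Rong [11] explained this through the covering number $\mathcal C(\delta)$ of the set $\mathcal R(b_0)$ of beliefs reachable from the initial belief $b_0$. With the numbers of states, actions and observations held constant, their main theorem approximates the optimal value to within $\epsilon$ in time

$$O\Big(\mathcal C(\delta)^2\log_\gamma\frac{(1-\gamma)\epsilon}{2R_{\max}}\Big),\qquad \delta=\frac{(1-\gamma)^2\epsilon}{4\gamma R_{\max}}, \tag{1}$$

where $\gamma$ is the discount factor and $R_{\max}$ bounds the rewards.

Consider a robot whose sensor reports the exact state half of the time and is otherwise silent. Its belief is nearly always determined by the last few steps. Long silences are possible, however, so every belief of a blind robot is reachable, and $\mathcal C(\delta)$ can be exponential in the number of states. The covering number counts beliefs that almost never occur. It also counts beliefs that arise only after serious mistakes.

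In this paper we replace it by the *average covering number*: the least number of points needed to approximate, in expectation, the beliefs of every near-optimal policy (Section 4). This number never exceeds $\mathcal C(\delta)$. We show that planning takes time nearly linear in it, at exactly the radius in (1). When the number of states is allowed to grow, the exponent can still be made arbitrarily close to one, at the price of a constant factor in the radius.

We then ask whether the result can be pushed further. One reduction shows that the exponent, the radius and the near-optimality tolerance are all essentially best possible. In particular, a cover for exactly optimal policies is not enough, in line with the hardness result of [11]. It becomes enough, even in a weaker metric, if few distinct beliefs can be reached once the randomness of the observations is fixed.

Section 5 bounds the average covering number for three classes of problems. For the robot above it is polynomial.

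## 2 Related Works

Zhang, Littman and Chen [22] studied the covering number empirically and applied it to learning. The closest improvement of (1) is due to Zhang, Hsu and Lee [21], who cover only the beliefs that survive pruning by given heuristic bounds. Smith and Simmons [18] and Grover and Dimitrakakis [10] allow coarser approximation at greater depth. These guarantees still charge for a belief however improbable it is. Approximation of beliefs in expectation underlies the quasipolynomial planners for observable [8] and decodable [5] POMDPs. Each of those planners is built around a particular summary of the history, whereas ours needs only the existence of a cover.

Our main algorithm is a form of real-time dynamic programming [1]. Sampling a successor in proportion to its probability times the gap between its bounds comes from Bounded RTDP [13]. Lipschitz interpolation of bounds over beliefs appears in [7], and decreasing potentials were used to analyze RTDP in [6]. Covering in expectation is the classical idea of quantization [9]. Covering only near-optimal choices is the idea of zooming, which has been developed for metric MDPs using worst-case covers of state-action pairs [3, 17]. Our contribution is the combined measure and its analysis, in which a change of measure turns each trial into a policy whose regret is paid for by the trial's progress.

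Our other results use locality-sensitive hashing [12], the satisfiability reduction of [15], point-based backups [16], and random scenarios [14, 20].

## 3 Preliminaries

A POMDP has finite sets $S,A,O$ of states, actions and observations, transition probabilities $T(s,a,s')$, observation probabilities $Z(s',a,o)$, rewards $|R(s,a)|\le R_{\max}$, and a discount factor $\gamma\in(0,1)$. Beliefs are probability vectors on $S$. We write $\|\cdot\|$ for the $l_1$ norm and $d(b,C)=\min_{z\in C}\|b-z\|$. The covering number $\mathcal C(r)$ is the least number of open balls of radius $r$, centered at beliefs, that cover $\mathcal R(b_0)$. As in [11], arithmetic has unit cost.

Let $\Lambda_{ao}$ be the matrix with entries $\Lambda_{ao}(s',s)=Z(s',a,o)T(s,a,s')$. After action $a$ at belief $b$, observation $o$ has probability $p(o|b,a)=\|\Lambda_{ao}b\|$. If this is positive, it leads to the child belief $\tau(b,a,o)=\Lambda_{ao}b/p(o|b,a)$. For every vector $v$ we have $\sum_o\|\Lambda_{ao}v\|\le\|v\|$. For a function $V$ on beliefs, put

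$$Q(b,a;V)=\sum_s b(s)R(s,a)+\gamma\sum_o p(o|b,a)V(\tau(b,a,o)),\qquad HV(b)=\max_aQ(b,a;V).$$

A policy chooses actions from the history and may use private randomness. Let $V^\pi$ be its value, $V^*=HV^*$ the optimal value, and $\pi^*$ a deterministic policy that is greedy for $V^*$. Set $L=R_{\max}/(1-\gamma)$. Conditioning on the initial state gives $V^\pi(b)=\alpha_\pi\cdot b$ with $\|\alpha_\pi\|_\infty\le L$. This yields the following standard fact.

**Lemma 1** *Every $V^\pi$, and hence $V^*$, is $L$-Lipschitz and takes values in $[-L,L]$.*

The regret of an action is $\Delta(b,a)=V^*(b)-Q(b,a;V^*)\ge0$. By telescoping, the regret of a policy is

$$\mathrm{reg}(\pi)=V^*(b_0)-V^\pi(b_0)=\sum_{t\ge0}\gamma^t\,\mathrm E^\pi\Delta(b_t,a_t). \tag{2}$$

We assume $0<\epsilon<L$, since otherwise zero is a valid estimate. Throughout,

$$\delta=\frac{(1-\gamma)\epsilon}{4\gamma L},\qquad \ell=\ln\Big(1+\frac{2L}{\epsilon}\Big)>1 .$$

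This is the same $\delta$ as in (1).

## 4 The Average Covering Number and the Complexity of POMDP Planning

**Definition 1** The *distortion* of a finite nonempty set $C$ of beliefs under a policy $\pi$ is

$$D(\pi,C)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\,\mathrm E^\pi d(b_t,C).$$

The *average covering number* $\mathcal N(r,\xi)$ is the least size of a set $C$ such that $D(\pi,C)\le r$ for every policy with $\mathrm{reg}(\pi)\le\xi$.

Clearly $\mathcal N(r,\xi)\le\mathcal N(r,\infty)\le\mathcal C(r)$. Because policies may randomize, such a set also covers poor policies, but only at a resolution proportional to their regret.

**Lemma 2** *If $C$ is as in Definition 1 and $0<\xi<\infty$, then $D(\pi,C)\le r\max\{1,\mathrm{reg}(\pi)/\xi\}$ for every policy $\pi$.*

**Proof.** Suppose $\mathrm{reg}(\pi)>\xi$. Follow $\pi$ with probability $\lambda=\xi/\mathrm{reg}(\pi)$ and $\pi^*$ otherwise. The mixture has regret $\xi$ and distortion at least $\lambda D(\pi,C)$. $\square$

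Our main result is the following.

**Theorem 1** *There is a randomized algorithm that returns an interval of length at most $2\epsilon$ containing $V^*(b_0)$, together with a policy whose value lies in that interval. Its output is always correct. With $N=\mathcal N(\delta,5\ell\epsilon)$, its expected number of backups is at most*

$$M=6(N+1)\,\ell\,\Big(1+\frac{\ell}{1-\gamma}\Big).$$

*For constant $|S|,|A|,|O|$, its expected running time is $M\log^{O(1)}M$. In general it is $O(M|A||O||S|(|S|+M))$.*

**Proof.** We describe the algorithm, analyze one of its trials, and then count the trials.

*The algorithm.* We keep two tables, numbered $0$ and $1$, both initially empty. An entry is a belief $y$ with an interval $[l,u]$. Table $j$ assigns to each belief $b$ the interval $I^j(b)=[\underline V^j(b),\overline V^j(b)]$, where

$$\underline V^j(b)=\max\{-L,\ \max(l-L\|b-y\|)\},\qquad \overline V^j(b)=\min\{L,\ \min(u+L\|b-y\|)\}, \tag{3}$$

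and the inner extrema range over the entries of the table. We write $|I|$ for the length of an interval.

While $|I^0(b_0)|>2\epsilon$, we run a *trial* from $b_0$. Step $t=0,1,\dots$ of the trial, at belief $b_t$ and with $j=t\bmod2$, does the following.

1. Let $I_t=I^j(b_t)$ and $w_t=|I_t|+\epsilon$.
2. Compute the backup $J_t=[H\underline V^{1-j}(b_t),\,H\overline V^{1-j}(b_t)]$. Let $a_t$ be the first action attaining its upper endpoint. Insert $b_t$ into table $j$ with the interval $I_t\cap J_t$.
3. Put
$$w(o)=|I^{1-j}(\tau(b_t,a_t,o))|+\epsilon,\qquad m_t=\gamma\sum_op(o|b_t,a_t)\,w(o),\qquad \bar w_t=\max\{w_t,m_t\}.$$
With probability $\gamma p(o|b_t,a_t)w(o)/\bar w_t$, choose $o_t=o$ and move to $b_{t+1}=\tau(b_t,a_t,o)$. With the remaining probability $q_t=1-m_t/\bar w_t$, end the trial.

Step $t$ does not change table $1-j$, so $w_{t+1}=w(o_t)$. This is the reason for having two tables.

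*Correctness.* By induction, Lemma 1 and the monotonicity of $H$, every upper endpoint is at least the optimal value at its belief. Every lower endpoint is achieved or exceeded by a known policy. Indeed, any policy achieves $-L$, and a policy achieving $l$ at $y$ achieves $l-L\|b-y\|$ at $b$. A backup prefixes an action to the policies of the children, which we record by pointers. Thus $I^0(b_0)$ and the policy of its lower endpoint are a correct output.

*A trial as a policy.* Fix the tables at the start of a trial, and note that $w_0>3\epsilon$. All quantities computed at step $t$ are functions of $o_0,\dots,o_{t-1}$. We write $\mathbb E$ for expectation over the trial. Sums inside $\mathbb E$ range over the steps executed.

Let $\theta_t=w_t/\bar w_t$. Define a policy $\pi$ in the POMDP as follows. At time $t$, if it has not yet switched, it plays $a_t$ with probability $\theta_t$, and otherwise switches permanently to $\pi^*$. Let $F_t$ be the event that it has not switched before time $t$. The trial generates a given sequence $o_0,\dots,o_{t-1}$ with probability

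$$\prod_{i<t}\frac{\gamma\,p(o_i|b_i,a_i)\,w_{i+1}}{\bar w_i}=\gamma^t\,\frac{w_t}{w_0}\prod_{i<t}\theta_i\,p(o_i|b_i,a_i).$$

The last product is the probability under $\pi$ of $F_t$ together with that sequence. Hence, for any nonnegative functions $f_t$ of $o_0,\dots,o_{t-1}$,

$$\mathbb E\sum_t\frac{f_t}{w_t}=\frac1{w_0}\sum_{t\ge0}\gamma^t\,\mathrm E^\pi[\mathbf 1_{F_t}f_t]. \tag{4}$$

Taking $f_t=w_t\le2L+\epsilon$ shows that the number $n$ of steps has finite mean. This justifies the telescoping sums below and gives $\mathbb E\sum_tq_t=1$.

*The length of a trial.* Let $\varphi_t=\ln((2L+\epsilon)/w_t)\in[0,\ell]$, and set $\varphi_t=0$ after the trial ends. Conditional on continuing from step $t$, the mean of $1/w_{t+1}$ is $\gamma/m_t$. Write $\mathbb E_t$ for expectation given the history at step $t$. Jensen's inequality gives

$$\mathbb E_t\varphi_{t+1}\le(1-q_t)\Big(\varphi_t+\ln\frac{w_t}{m_t}+\ln\gamma\Big).$$

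If $m_t\ge w_t$, then $q_t=0$ and $\ln(w_t/m_t)\le-(1-\theta_t)$. Otherwise $\theta_t=1$ and $(1-q_t)\ln(w_t/m_t)\le q_t$. In both cases,

$$\mathbb E_t\varphi_{t+1}\le\varphi_t-(1-\theta_t)+q_t-(1-\gamma)(1-q_t). \tag{5}$$

Summing over the trial and using $\varphi_0\le\ell-\ln3$, we get

$$(1-\gamma)(\mathbb En-1)+\mathbb E\sum_t(1-\theta_t)\le\varphi_0+1\le\ell. \tag{6}$$

*The gain of a trial.* Let $g_t=|I_t|-|I_t\cap J_t|\ge0$ and $X=\mathbb E\sum_tg_t/w_t$. The lower endpoint of $J_t$ is at least $Q(b_t,a_t;\underline V^{1-j})$, so $|J_t|\le m_t-\gamma\epsilon$. Therefore $g_t\ge w_t-m_t-(1-\gamma)\epsilon$. Together with $g_t\ge0$, this gives

$$\frac{g_t}{w_t}\ge q_t-\frac{(1-\gamma)\epsilon}{w_t}. \tag{7}$$

By (4), $X\ge1-\epsilon/w_0\ge2/3$.

*The regret of $\pi$.* Let $u_t$ and $u_t'$ be the upper endpoints of $I_t$ and $J_t$. The two intervals intersect, so $g_t\ge\max\{0,u_t-u_t'\}$. Put $\Delta_t=\Delta(b_t,a_t)$ and $x_t=(u_t-V^*(b_t))/w_t\in[0,1]$, with $x_t=0$ after the trial ends. The sampling weights cancel the denominator of $x_{t+1}$, and so

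$$\mathbb E_tx_{t+1}=\frac{u_t'-Q(b_t,a_t;V^*)}{\bar w_t}=\theta_tx_t+\frac{\Delta_t-(u_t-u_t')}{\bar w_t}\ge x_t-(1-\theta_t)+\frac{\Delta_t}{\bar w_t}-\frac{g_t}{w_t}.$$

Summing and applying (6) gives $\mathbb E\sum_t\Delta_t/\bar w_t\le X+\ell$. The policy $\pi$ incurs no regret once it switches. By (2), and (4) with $f_t=\theta_t\Delta_t$,

$$\mathrm{reg}(\pi)=w_0\,\mathbb E\sum_t\frac{\Delta_t}{\bar w_t}\le w_0(X+\ell). \tag{8}$$

*The number of trials.* Let $C$ attain $N$, let $C'=C\cup\{b_0\}$, and put $d_t=d(b_t,C')$. Consider the potential

$$\Phi=\sum_{j=0,1}\ \sum_{z\in C'}\ln\frac{|I^j(z)|+\epsilon}{\epsilon}\ \in\ [0,\,2(N+1)\ell].$$

None of its terms ever increases. Let $z\in C'$ be nearest to $b_t$. The function $|I^j(\cdot)|$ is $2L$-Lipschitz. Hence $|I^j(z)|+\epsilon$ is at least $w_t-2Ld_t$ before the insertion at step $t$, and at most $w_t-g_t+2Ld_t$ after it. It follows that step $t$ lowers $\Phi$ by at least

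$$\frac{g_t-4Ld_t}{w_t}. \tag{9}$$

This is trivial if the numerator is not positive. Otherwise it follows by applying $\ln(a/a')\ge(a-a')/a$ to the two bounds.

Now use (4) and $d_0=0$, then Lemma 2 with $\xi=5\ell\epsilon$, and then (8):

$$4L\,\mathbb E\sum_t\frac{d_t}{w_t}\le\frac{\epsilon}{w_0}\cdot\frac{D(\pi,C)}{\delta}\le\max\Big\{\frac13,\ \frac{X+\ell}{5\ell}\Big\}\le\frac X2. \tag{10}$$

The last inequality holds because $\ell>1$ and $X\ge2/3$. So each trial lowers $\Phi$ by at least $X/2\ge1/3$ in conditional expectation. The expected number of trials is therefore at most $6(N+1)\ell$. By (6), each has conditional expected length at most $1+\ell/(1-\gamma)$. This gives the bound $M$.

*Running time.* Summing (5) from any step shows that the rest of the current trial has expected length at most $1+(\ell+1)/(1-\gamma)\le M$. Thus at every moment the expected number of remaining backups is at most $2M$. By repeated use of Markov's inequality, more than $4kM$ backups occur with probability at most $2^{-k}$.

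A backup needs $O(|A||O|)$ belief updates and evaluations of (3). Evaluating (3) by scanning the table gives the general time bound.

For constant $|S|$, fix a sign vector $\sigma$. On the orthant where $\sigma_s(y_s-b_s)\ge0$ for all $s$,

$$u+L\|b-y\|=(u+L\sigma\cdot y)-L\sigma\cdot b.$$

The lower endpoint is similar. So (3) reduces to a constant number of orthant minimum queries. Range trees [4], made incremental by the logarithmic method [2], support these queries and insertions in amortized polylogarithmic time. $\square$

The midpoint of the interval has error at most $\epsilon$. Up to logarithmic factors, Theorem 1 thus replaces $\mathcal C(\delta)^2$ in (1) by $\mathcal N(\delta,5\ell\epsilon)$. It also produces a policy offline, for which Theorem 2 of [11] needs a radius smaller by a further factor of order $1-\gamma$.

The algorithm can also exploit heuristic pruning of the kind studied in [21]. Suppose we are given $L$-Lipschitz functions $-L\le V^-\le V^*\le V^+\le L$. From the belief tree, delete every action with $Q(b,a;V^+)<V^*(b)$. Also delete every node at depth $t$ with $\gamma^t(V^+(b)-V^-(b))\le\epsilon/2$, together with its subtree.

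**Corollary 1** *Let $N'$ be the $\delta$-covering number of the remaining beliefs. If $V^\pm$ replace the constants $\pm L$ in (3), the expected number of backups is $O((N'+1)\ell^2/(1-\gamma))$.*

**Proof.** Since $Q(b_t,a_t;V^+)\ge u_t'\ge V^*(b_t)$, no deleted action is chosen. Let $\nu$ be the first step at a deleted node, and let $e=\mathrm E^\pi[\mathbf 1_{F_\nu}\gamma^\nu]$, where the integrand is zero if there is no such step. By (4), the trial reaches step $\nu$ with probability at most $(\epsilon/2+\epsilon e)/w_0$, and

$$\mathbb E\sum_{t<\nu}\frac{(1-\gamma)\epsilon}{w_t}\le\frac{\epsilon(1-e)}{w_0}.$$

So (7) gives $\mathbb E\sum_{t<\nu}g_t/w_t\ge1-3\epsilon/(2w_0)\ge1/2$. Define $\Phi$ using a cover of the remaining beliefs. By (4), $4L\,\mathbb E\sum_{t<\nu}d_t/w_t\le1/3$. By (9), each trial lowers $\Phi$ by at least $1/6$ in expectation. $\square$

Range trees are expensive when $|S|$ is large. Approximate lookups avoid this cost. Below, $\tilde O$ hides powers of $\ell$ and of $\log(|S|M_c)$.

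**Theorem 2** *Fix $c\ge1$, and define $M_c$ like $M$ but with $N=\mathcal N(\delta/(2c),5\ell\epsilon)$. There is an algorithm with the output guarantee of Theorem 1 that halts, with probability at least $1/2$, within time*

$$\tilde O\big(|A||O||S|^2M_c^{1+1/c}\big).$$

**Proof.** We let each lookup evaluate (3) over only some of the entries, which preserves correctness. We take $I_t$ to be the interval already returned for $b_t$ at the previous step, or by the termination test if $t=0$.

Let $\tilde I^j(b)$ be defined by (3) with slope $2cL$ in place of $L$, and let $\zeta=(1-\gamma)\epsilon/4$. Call a lookup *accurate* if its result lies within $\tilde I^j(b)$ widened by $\zeta$ at each end.

Fix the randomness of the lookups and suppose that all are accurate. The derivations of (4)–(8) are unchanged, as they use only that the intervals are valid and lie in $[-L,L]$. Define $\Phi$ using $\tilde I^j$ and a set attaining the new $N$. The quantity $|\tilde I^j(z)|+\epsilon$ is at least $w_t-2\zeta-4cLd_t$ before step $t$ and at most $w_t-g_t+4cLd_t$ after it. Thus (9) becomes $(g_t-2\zeta-8cLd_t)/w_t$. As in (10), the distance terms cost at most $X/2$. By (4), the $\zeta$ terms cost at most $1/6$. Each trial therefore lowers $\Phi$ by at least $1/6$ in expectation, and the expected number of backups is at most $2M_c$.

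We implement lookups by hashing, following [12]. We treat upper endpoints, as lower endpoints are symmetric. Consider a fixed block of $k\ge3$ entries; smaller blocks are scanned. Given a query point and a radius $r$, we want an entry within distance $cr$ whose $u$ is no larger than that of the best entry within distance $r$, whenever the latter exists.

Hash a point to its cells in $v=\lceil2\ln^2k\rceil$ independent, uniformly shifted cubic grids of side $\beta=vcr/\ln k$. Two points at distance $x$ collide with probability between $(1-x/\beta)_+^v$ and $e^{-vx/\beta}$. This is at most $1/k$ for $x>cr$. It is at least $k^{-1/c}/2$ for $x\le r$, by the inequality $1-a\ge e^{-a-a^2}$ on $[0,1/2]$.

Build $G=\lceil4k^{1/c}\rceil$ hash tables with buckets sorted by $u$. In each, scan the query's bucket up to the first entry within distance $cr$, and keep the best entry found. Give up after seeing $4G$ farther entries in total. The best entry within distance $r$ misses all the buckets with probability at most $e^{-2}$. We give up with probability at most $1/4$, by Markov's inequality. So a fixed query succeeds with probability at least $1/2$.

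Let $r_0=\zeta/(3cL)$. Round each query belief to a grid of mesh $r_0/|S|$, and try the radii $r_0,2r_0,4r_0,\dots$ up to the first exceeding $3$. There are $\exp(\tilde O(|S|))$ possible queries. With $\tilde O(|S|)$ independent repetitions, the $i$th block that we build answers all of them correctly, for both endpoints, except with probability $1/(16i^2)$.

If an entry has distance $x$ from $b$, some radius lies between $x+r_0$ and $2(x+r_0)$. We then find an entry with no larger $u$ at distance at most $2cx+3cr_0$ from $b$. Hence the lookup is accurate.

A block takes time $\tilde O(|S|^2k^{1+1/c})$ to build and $\tilde O(|S|^2k^{1/c})$ to query. Keeping each table as blocks whose sizes are distinct powers of two [2] adds a logarithmic factor. With probability at least $7/8$, the run coincides with an ideal run in which faulty blocks are scanned exhaustively. The ideal run uses at most $8M_c$ backups with probability at least $3/4$. $\square$

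We next show that these results leave little room for improvement. Let the *size* of an instance be $|S||A||O|L/((1-\gamma)\epsilon)$.

**Theorem 3** *Fix $\eta\in(0,1)$. Suppose a bounded-error randomized algorithm approximates $V^*(b_0)$ to within $\epsilon$ on all POMDPs.*

*(a) If its expected time is $\mathcal N(\delta,\infty)^{1-\eta}$ times a polynomial in the size, then the randomized strong exponential time hypothesis fails.*

*(b) If its expected time is polynomial in the size and $\mathcal N(\delta/(1-\gamma)^\eta,\infty)$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(c) If its expected time is polynomial in the size and $\mathcal N(\delta,(1-\gamma)^\eta\epsilon)$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Proof.** Take a CNF formula with $n$ variables and $m$ clauses. As in [15], a hidden clause is drawn uniformly. The first $n$ actions assign the variables in order, with no informative observations in between. The state records the clause, the step, and whether the clause is satisfied yet. The $n$th action leads to one of two observed absorbing states. The state for a satisfied clause pays $1$ per step, and all other rewards are zero.

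Set $1-\gamma=(64nm)^{-\lceil1/\eta\rceil}$ and $\epsilon=L/(8m)$. The size is polynomial in $nm$, and $\gamma^n\ge1/2$. An assignment earns $\gamma^nL$ times the fraction of clauses it satisfies, so violating a clause costs at least $L/(2m)=4\epsilon$. An $\epsilon$-approximation therefore decides satisfiability. Note also that $\delta\ge(1-\gamma)/(32m)$.

(a) At most $2^n+1$ beliefs are reachable. The algorithm would decide satisfiability in time $2^{(1-\eta)n}\mathrm{poly}(n,m)$.

(b) Let $C$ consist of the two absorbing beliefs. Every policy has $D(\pi,C)\le2n(1-\gamma)\le\delta/(1-\gamma)^\eta$. The algorithm would thus run in expected polynomial time.

(c) Suppose there is exactly one satisfying assignment, and add its $n$ beliefs to $C$. A policy with regret at most $(1-\gamma)^\eta\epsilon$ plays another assignment with probability at most $1/(256nm)$. Its distortion is at most $2n(1-\gamma)/(256nm)\le\delta$. The average covering number is therefore at most $n+2$. Run the algorithm with a polynomial time limit, and answer "unsatisfiable" on timeout. This distinguishes uniquely satisfiable formulas from unsatisfiable ones, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$ by Valiant and Vazirani [19]. $\square$

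In these hard instances, the variety of beliefs comes from the choice of actions. Our last theorem shows that once this source of variety is controlled, covering one optimal policy suffices.

**Definition 2** Fix a polynomial-time sampling rule $f(b,a,\omega)\in O$ that has law $p(\cdot|b,a)$ for a random seed $\omega$. A *scenario* is a sequence of independent seeds $\omega_0,\omega_1,\dots$, with $\omega_t$ used to generate the observation at time $t$. The *width* $W(r)$ is the maximum, over scenarios and times $t$, of the $r$-covering number of the beliefs that action sequences reach at time $t$ in that scenario.

Always $W(r)\le\mathcal C(r)$, and the difference can be large. Suppose the actions control only an observed $k$-state Markov chain, while a hidden process and its sensor evolve independently of it. Sampling the two parts of the observation separately gives $W(r)\le k$, however complicated the hidden process is.

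We also weaken the metric. Define the *value distance*

$$\rho(b,b')=\frac1L\sup_\pi|V^\pi(b)-V^\pi(b')|\le\|b-b'\|.$$

The algorithm below never computes $\rho$.

**Theorem 4** *Suppose some set of $K$ beliefs has distortion at most $\delta$ under $\pi^*$ alone, with distances measured by $\rho$. Given $K$ but not the set, a randomized algorithm computes a policy with expected regret at most $2\epsilon$, and its exact value, in time polynomial in $K$, $W((1-\gamma)\delta/12)$ and the size of the instance.*

**Proof.** Put $r=(1-\gamma)\delta/12$, $n=\lceil3K/\delta\rceil$ and $h=\lceil\log_\gamma(\epsilon/(6L))\rceil$. Draw $n$ independent scenarios. In each, start with $P_0=\{b_0\}$. Apply every action to every point of $P_t$ using the seed $\omega_t$, and let $P_{t+1}$ be a maximal subset of the results with pairwise distances at least $2r$. Then $|P_t|\le W(r)$. Let $B_t$ be the union of the $n$ sets $P_t$.

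Let $V_h$ be the value of repeating one fixed action, found by solving a linear system. For $t=h-1,\dots,0$, perform the $\alpha$-vector backup [16] of $V_{t+1}$ at each point of $B_t$, and let $V_t$ be the maximum of the resulting linear functions. Output the policy attaining $V_0(b_0)$. The running time is as claimed.

Both $V_t$ and $HV_{t+1}$ are maxima of values of policies, so they are $L$-Lipschitz for $\rho$. They agree on $B_t$. Hence $HV_{t+1}(b)-V_t(b)\le2L\rho(b,B_t)$ for all $b$. Telescoping along a trajectory of $\pi^*$ that is independent of the scenarios gives

$$V^*(b_0)-V_0(b_0)\le2L\sum_{t=1}^{h-1}\gamma^t\,\mathrm E^{\pi^*}\rho(b_t,B_t)+2L\gamma^h. \tag{11}$$

We show that each scenario supplies an approximate sample of $b_t$. Start with $x_0=z_0=b_0$. Let $a_t$ be the action of $\pi^*$ after the observations $o_0,\dots,o_{t-1}$, chosen arbitrarily on impossible histories. Let $o_t=f(x_t,a_t,\omega_t)$, let $x_{t+1}\in P_{t+1}$ be nearest to $\tau(x_t,a_t,o_t)$, and put

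$$z_{t+1}=\frac{\Lambda_{a_to_t}z_t}{p(o_t|x_t,a_t)}.$$

Given the earlier seeds, $o_t$ has law $p(\cdot|x_t,a_t)$. The conditional mean of $\|z_{t+1}-x_{t+1}\|$ is thus at most

$$\sum_o\|\Lambda_{a_to}(z_t-x_t)\|+2r\le\|z_t-x_t\|+2r.$$

So $\mathrm E\|z_t-x_t\|\le2rt$.

Let $\lambda=\|z_t\|$. If $\lambda>0$, then $z_t/\lambda$ is the exact belief of $\pi^*$ after $o_0,\dots,o_{t-1}$. By induction, the mean of $z_t$ times the indicator of any given observation sequence is coordinatewise at most $\Lambda_{a_{t-1}o_{t-1}}\cdots\Lambda_{a_0o_0}b_0$. The mean of $\lambda$ times that indicator is therefore at most the probability of the sequence under $\pi^*$.

We can consequently define $b_t'$ with exactly the law of $b_t$. Take $b_t'=z_t/\lambda$ with probability $\min\{1,\lambda\}$, and otherwise draw it from the remaining probability mass. Since $|1-\lambda|\le\|z_t-x_t\|$ and $\|x_t-z_t/\lambda\|\le2\|z_t-x_t\|$, we have $\mathrm E\|x_t-b_t'\|\le8rt$.

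The scenarios give $n$ independent pairs $(x_t,b_t')$ with $x_t\in B_t$. Let $C$ be the set in the hypothesis, and partition the beliefs by their $\rho$-nearest point of $C$. A cell of probability $q$ contains $b_t$ but no sample $b_t'$ with probability $q(1-q)^n\le1/n$. If the cell of $b_t$ does contain a sample, the first such pair has the law of $(x_t,b_t')$ conditioned on $b_t'$ lying in that cell. The triangle inequality gives

$$\mathrm E\rho(b_t,B_t)\le2\,\mathrm E\rho(b_t,C)+8rt+\frac{2K}n.$$

Substituting in (11), the expected regret is at most

$$\frac{\epsilon}{2\delta}\Big(2\delta+\frac{8r}{1-\gamma}+\frac{2K}n\Big)+2L\gamma^h\le2\epsilon.\qquad\square$$

## 5 Bounding the Average Covering Number

We give three properties that keep the average covering number small.

### 5.1 Costly Mistakes

A near-optimal policy seldom takes an action with large regret, so the beliefs that follow such an action need only a coarse cover. For $g>0$, let $\mathcal C_g$ be the covering number of the beliefs reachable using only actions with $\Delta(b,a)<g$.

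**Proposition 1** *For all $g,r,\xi>0$, we have $\mathcal N(r,\xi)\le\mathcal C_g(r/2)+\mathcal C(gr/(2\xi))$.*

**Proof.** Take the union of the two covers. For a policy with regret at most $\xi$, let $\nu$ be the first time it takes an action with regret at least $g$. By (2), $\mathrm E\gamma^\nu\le\xi/g$. The times after $\nu$ have total weight $\gamma^\nu$ in Definition 1. The distortion is thus at most $r/2+(gr/(2\xi))\,\mathrm E\gamma^\nu\le r$. $\square$

With the parameters of Theorem 1, the coarse radius is $g(1-\gamma)/(40\gamma L\ell)$, which depends only logarithmically on $\epsilon$. Consider a fixed POMDP in which, at beliefs reachable by optimal actions, every suboptimal action has regret at least $g$. Then $\mathcal C_g$ is the covering number $\mathcal C^*$ of the optimally reachable beliefs, and the second term is $O(\ell^{|S|})$. As $\epsilon\to0$, planning takes expected time $\mathcal C^*(\delta/2)\log^{O(1)}(1/\epsilon)$. Theorem 5 of [11] requires a cover of an optimal reachable space as input and takes time quadratic in its size.

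### 5.2 Intermittent Sensors

We return to the robot of Section 1.

**Proposition 2** *Suppose $|A|\ge2$ and $0<r<1$. Suppose that at each step, independently with probability $p$, the observation is the state, and otherwise it is blank. Then $\mathcal N(r,\infty)\le(|S|+1)|A|^k$, where $k=\lceil p^{-1}\ln(2/r)\rceil$.*

**Proof.** Let $C$ contain all beliefs obtained from $b_0$ or from a point mass by fewer than $k$ blank steps. Under any policy, $b_t\notin C$ only if the last $k$ observations were blank. This has probability at most $r/2$, and all distances are at most $2$. $\square$

For an exponential separation, take $p=1/2$, $S=\mathbb Z_n\times\{0,1\}$, and $b_0$ uniform on $\mathbb Z_n\times\{0\}$. One action increments the first coordinate. The other flips the second coordinate when the first is zero.

For every $z\in\{0,1\}^n$, the uniform belief on $\{(i,z_i):i\in\mathbb Z_n\}$ is reachable through blank steps. Two such beliefs in a common ball of radius $1/4$ differ in fewer than $n/4$ bits. By Hoeffding's inequality, a ball contains at most $2^ne^{-n/8}$ of them. Hence, for all $r\le1/4$,

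$$\mathcal C(r)\ge e^{n/8},\qquad\text{whereas}\qquad\mathcal N(r,\infty)=O(n/r^2).$$

For any rewards on this model and $\delta\le1/4$, the bound (1) is exponential in $n$, while the bound of Theorem 1 is polynomial in the size of the instance.

### 5.3 Forgetful Filters

Call a POMDP *$\lambda$-observable* if its observation function does not depend on the action and any two state distributions $b,b'$ induce observation distributions at distance at least $\lambda\|b-b'\|$. Golowich, Moitra and Rohatgi [8] prove the following for some $k=O(\lambda^{-4}\log(|S|/r))$. Under any policy, the belief computed from a uniform prior using only the last $k$ actions and observations is within expected distance $r$ of the true belief.

**Proposition 3** *For $0<r\le1/2$, a $\lambda$-observable POMDP has $\mathcal N(r,\infty)\le(|A||O|)^{O(\lambda^{-4}\log(|S|/r))}$.*

**Proof.** Take the beliefs computed from all windows of length $k$, together with the exact beliefs at times before $k$. $\square$

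Theorem 1 therefore gives the discounted analogue of the quasipolynomial bound in [8], with an algorithm that is told neither $\lambda$ nor the window length.

## 6 Conclusion

A POMDP planner does not have to cover everything it can reach. If a small set approximates the beliefs of near-optimal policies on average, a certified solution can be found with a number of backups nearly linear in the size of that set. Under standard assumptions, the exponent, the radius and the tolerance admit no polynomial improvement for general POMDPs. Unlike the algorithm of [11], ours uses randomness, and we do not know whether a deterministic algorithm can match it. We also leave open whether the tolerance $5\ell\epsilon$ can be reduced to $O(\epsilon)$ with the same number of backups.
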